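# A Sharp Converse for the Secrecy Leakage in Two-Node Computation of Invertible Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes measure a finite memoryless remote source and send public indices to a fusion center, which computes a function losslessly. An eavesdropper with side information reads both indices. With storage rates unconstrained, let $S^*$ be the least secrecy leakage, $S_{\rm in}$ the least value allowed by Günlü's single-letter inner bound, and $R_{\rm SW}$ the Slepian–Wolf sum rate. For every invertible function we prove
$$S_{\rm in}\le mS^*+2^{-m}R_{\rm SW},\qquad m=1,2,\dots,$$
and we construct sources showing that no coefficient in any of these inequalities can be lowered. If the leakage $R_{\rm SW}/\rho$ is achievable for some $\rho\ge1$, then $S_{\rm in}$ is at most $1+\log_2\rho$ times that leakage. For some sources the factor exceeds $0.91+\log_2\rho$. A logarithmic bound also holds for partially invertible functions. For the privacy leakage about the remote source there is no such bound: for some invertible functions with $R_{\rm SW}\le 2$, the optimum is $O(k^{-2})$ while the inner bound is $\Omega(k^{-1})$.

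## 1. Introduction

We consider two nodes that help a fusion center compute a function over public links. With one transmitting node, the least leakage to an eavesdropper has a single-letter formula [2–4]. The node first describes a part of its observation that the eavesdropper can already predict well, and then bins the rest. An exact formula is also known for lossless compression by two nodes when one fixed link is tapped [5]. When either link or both links can be tapped, the known inner and outer bounds differ in general [1,3,6]; see also [7] for a recent multi-node model.

Günlü [1] gave such bounds for a remote source and specialized them to invertible and partially invertible functions. His inner bound uses independent memoryless test channels at the two nodes. His outer bound allows these channels to share hidden randomness, and it can be zero when the true leakage is positive (Remark 1). It therefore gives no guarantee on the factor by which block codes can beat the inner bound. We determine the worst case of this factor for the secrecy leakage of invertible functions, to within an additive $0.09$.

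Several ingredients come from earlier work. The converse applies the standard single-node auxiliary variable [5,8] repeatedly, in the manner of the greedy algorithm for set cover [9]. The examples quantize a common component with one codebook at both nodes and then remove that component by continuity. Both ideas are due to Wagner, Kelly, and Altuğ [10]. The quadratic gain in the privacy example has the same cause as in Raz's counterexample to strong parallel repetition [11].

### 1.1. Models for Function Inputs and Outputs

All alphabets are finite, the sources are independent and identically distributed (i.i.d.), and the function acts letter by letter. Our converses allow independent private randomness at the encoders. The codes in our examples are deterministic.

### 1.2. Summary of Contributions

- For every source and every invertible function, we bound the optimal secrecy leakage from below in terms of the inner bound of [1] (Theorem 1). A slightly weaker bound holds for partially invertible functions (Theorem 2).
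- We show that each inequality of Theorem 1 is best possible, even when the two observations have a strictly positive joint distribution (Theorem 3).
- We show that the inner bound on the privacy leakage to the eavesdropper can be polynomially larger than the optimum, even for invertible functions (Theorem 4).

### 1.3. Organization

Section 2 gives the model. Section 3 states the converses, and Section 4 the examples. Sections 5 and 6 contain the proofs, and Section 7 concludes.

### 1.4. Notation

Logarithms are to base 2, $H_b$ is the binary entropy function, and $[a]^-=\min\{a,0\}$. Relative entropy is $D(\cdot\|\cdot)$ and total variation distance is $\mathrm{TV}$. We write $\widetilde X=(\widetilde X_1,\widetilde X_2)$, and likewise $U$, $V$, and $W$ for pairs.

## 2. System Model

### 2.1. Lossless Single-Function Computation

The source letters have law $P_XP_{\widetilde X_1|X}P_{\widetilde X_2|X}P_{YZ|X}$. Node $j$ maps $\widetilde X_j^n$ to an index $W_j$. The fusion center must recover $\{f(\widetilde X_{1,i},\widetilde X_{2,i},Y_i)\}_{i=1}^n$ from $(W,Y^n)$ with vanishing block error probability. The eavesdropper (Eve) observes $(W,Z^n)$.

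**Definition 1.** The secrecy leakage and the privacy leakage of a code are, respectively,
$$\tfrac1n I(\widetilde X^n,Y^n;W|Z^n)=\tfrac1n I(\widetilde X^n;W|Z^n)\qquad\text{and}\qquad \tfrac1n I(X^n;W|Z^n).$$
Their least asymptotically achievable values, with no constraint on the storage rates, are $S^*$ and $L^*$.

The function is *invertible* if $H(\widetilde X|f,Y)=0$, and *partially invertible* if $H(\widetilde X_1|f,Y)=0$. Put $R_{\rm SW}=H(\widetilde X|Y)$. Slepian–Wolf coding [14] gives $S^*\le R_{\rm SW}$.

### 2.2. Single-Letter Leakage Rates

The inner bound [1, Theorem 1] uses test channels $P_{V_1|U_1}P_{U_1|\widetilde X_1}P_{V_2|U_2}P_{U_2|\widetilde X_2}$ that are *admissible*, meaning $H(f|U,Y)=0$. It states that the secrecy and privacy leakages
$$\Delta+I(U;\widetilde X|Z)\quad\text{and}\quad \Delta+I(U;X|Z),\qquad \Delta=[I(U;Z|V)-I(U;Y|V)]^-, \tag{1}$$
are achievable. The variable $Q$ of [1] is generated from $V$ in [1, (19)], so it does not change (1). Let $S_{\rm in}$ and $L_{\rm in}$ be the infima of the two expressions over all finite auxiliary alphabets. Time sharing does not lower them.

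For $V$ such that $V-\widetilde X-X-(Y,Z)$ is a Markov chain, define
$$\Phi(V)=I(\widetilde X;V|Z)+H(\widetilde X|V,Y).$$
Since $I(\widetilde X;V|Z)=I(X;V|Z)+I(\widetilde X;V|X)$ and $H(\widetilde X|V,Y)=I(\widetilde X;X|V,Y)+H(\widetilde X|V,X)$,
$$\Phi(V)-H(\widetilde X|X)=I(X;V|Z)+I(\widetilde X;X|V,Y). \tag{2}$$

**Lemma 1.** *For every $f$,*
$$S_{\rm in}=\inf\,[\,I(\widetilde X;V|Z)+I(\widetilde X;U|V,Y)\,] \tag{3}$$
*over admissible test channels. If $f$ is invertible, then:*

*(a) $S_{\rm in}=\min\Phi(V)$ over all $P_{V_1|\widetilde X_1}P_{V_2|\widetilde X_2}$. It suffices to take $|\mathcal V_j|\le|\widetilde{\mathcal X}_j|+1$, and this minimum is continuous in the source law.*

*(b) $L^*=S^*-H(\widetilde X|X)$ and $L_{\rm in}=S_{\rm in}-H(\widetilde X|X)$.*

*Proof.* The first expression in (1) is the smaller of the bracket in (3) and $I(U;\widetilde X|Z)$. The latter is the value of the bracket at $V=U$. This proves (3).

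For invertible $f$, admissibility means $H(\widetilde X|U,Y)=0$, so the bracket equals $\Phi(V)$. Any $V$ is allowed by taking $U=\widetilde X$. With the second channel fixed, $\Phi$ is the average of a continuous function of $P_{\widetilde X_1|V_1=v_1}$. Carathéodory's theorem therefore bounds $|\mathcal V_1|$, and then $|\mathcal V_2|$. Compactness gives the rest of (a).

The two expressions in (1) differ by $I(U;\widetilde X|X)=H(\widetilde X|X)$. The two leakages of a code differ by $H(\widetilde X|X)-\frac1nH(\widetilde X^n|W,X^n)$. The last term is at most $\frac1nH(\widetilde X^n|W,Y^n)$, which vanishes by Fano's inequality. ∎

## 3. Lower Bounds on the Secrecy Leakage

### 3.1. Invertible Functions

**Theorem 1.** *For every source, every invertible $f$, and every integer $m\ge0$,*
$$S_{\rm in}\le mS^*+2^{-m}R_{\rm SW}. \tag{4}$$
*In particular, if $S^*\le R_{\rm SW}/\rho$ with $\rho\ge1$, then*
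$$S_{\rm in}\le(1+\log\rho)\,R_{\rm SW}/\rho. \tag{5}$$

Inequality (5) follows from (4) with $m=\lfloor\log\rho\rfloor$, because $2^t\le1+t$ on $[0,1]$. Read as a converse, (4) says
$$S^*\ge\sup_{m\ge1}\frac{S_{\rm in}-2^{-m}R_{\rm SW}}m .$$
The right side is a single-letter expression, and it is positive whenever $S_{\rm in}$ is.

**Remark 1.** Let $\widetilde X_1,\widetilde X_2$ be independent and uniform on $\mathbb Z_3$. Take $X=f=\widetilde X$, $Y=\widetilde X_1-\widetilde X_2$, and $Z=\widetilde X_1+\widetilde X_2$. For an independent uniform $N$, put $V_1=\widetilde X_1+N$, $V_2=\widetilde X_2-N$, and $U_j=(V_j,\widetilde X_j)$. These variables satisfy the Markov chains [1, (22)–(23)] of the outer bound and make its secrecy term zero.

For independent test channels, let $x=\max_jI(\widetilde X_j;V_j)$. Then $\Phi\ge x+\max\{0,\log3-2x\}\ge\frac12\log3$. Hence (4) with $m=2$ gives $S^*\ge\frac18\log3$.

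This source also shows that [1, Lemma 2] must be read with $Q$ independent of the source, as [1, (19)] requires for constant $V$. The choice $Q=Z$ would give zero leakage.

**Remark 2.** Storage rates can be tracked as well. Suppose $f$ is invertible, and the secrecy leakage $R_{\rm s}$ is achievable with storage rates $R_{{\rm w},1},R_{{\rm w},2}$. Then the closure of the inner bound of [1] contains a tuple with storage rates $R_{{\rm w},j}+R_{\rm s}$ and secrecy leakage $(m+2)R_{\rm s}+2^{-m}R_{\rm SW}$. This is proved in Section 5.2.

### 3.2. Partially Invertible Functions

**Theorem 2.** *For every source, every partially invertible $f$, and every integer $m\ge0$,*
$$S_{\rm in}\le(m+3)S^*+2^{-m}H(\widetilde X_1|Y).$$

Some assumption on $f$ is necessary. Let $\widetilde X$ be a doubly symmetric binary source with crossover probability $p\in(0,1/2)$, let $Y$ and $Z$ be constant, and let $f$ be the modulo-two sum. Admissibility forces each $U_j$ to determine $\widetilde X_j$, so $S_{\rm in}=R_{\rm SW}=1+H_b(p)$. Körner–Marton coding [12] gives $S^*\le2H_b(p)$, which tends to zero with $p$.

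## 4. Examples for Special Measurement Channels

In both examples $f=(\widetilde X_1,\widetilde X_2)$.

### 4.1. Secrecy Leakage Example

**Theorem 3.** *For all $\rho\ge1$ and $\eta>0$, there is a source with $P_{\widetilde X_1\widetilde X_2}$ strictly positive and $R_{\rm SW}>0$ such that*
$$S^*\le R_{\rm SW}/\rho,\qquad S_{\rm in}\ge\big(\log(\rho\,e\ln2)-\eta\big)R_{\rm SW}/\rho .$$

Since $\log(e\ln2)=0.913\ldots$, the factor in (5) is within $0.09$ of the best possible. At $\rho=2^m/\ln2$ we have $\log(\rho\,e\ln2)=m+2^{-m}\rho$, so equality in (4) is approached. Hence, for each $m\ge1$, neither coefficient in (4) can be lowered.

The source is a small perturbation of the following one. Let $C$ take the values $0,1,2$ with probabilities $1-\delta,\delta/2,\delta/2$. Let $A=(A_1,A_2)$ and $B=(B_1,B_2)$ be uniform on $\mathbb Z_q^2$, with $A,B,C$ independent.

- $X=(C,A,B)$, $\widetilde X_1=(C,A)$, and $\widetilde X_2=(C,B)$.
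- $Y=(C,A+B)$ with probability $\gamma=\rho\delta/(2\log q)$, and $Y=X$ otherwise.
- $Z=(A',B')$ is a copy of $(A,B)$, except that for $C=c\ne0$ the symbols $A_c$ and $B_{3-c}$ are replaced by fresh uniform symbols.

Then $R_{\rm SW}=\rho\delta$, and $Z$ is independent of $C$.

The idea is as follows. In each coordinate one node should reveal its symbol, and the rare event $C\ne0$ dictates which node can do so safely. A jointly chosen schedule leaks one bit per rare event. If the nodes decide independently and both stay silent on a coordinate with probability $G$, they leak about $\log(1/G)$ bits per rare event and leave $GR_{\rm SW}$ to be binned.

### 4.2. Privacy Leakage Example

**Theorem 4.** *For every integer $k\ge2$, there is a source with $R_{\rm SW}\le2$ such that*
$$L^*\le\frac{\pi^2}{4k^2},\qquad L_{\rm in}\ge\frac1{512k}.$$

Thus no bound $L_{\rm in}\le \kappa\,(L^*)^\beta$ with constants $\kappa$ and $\beta>1/2$ holds for all invertible functions with $R_{\rm SW}\le2$.

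To define the source, let $M$ be uniform on $\{1,\dots,k\}$ and let $C$ be uniform on $\{M-1,M\}$. Let $A,B\in\{0,1\}^2$ and $\Theta\in\{0,1\}$ be uniform, and independent of each other and of $(M,C)$. Put $\widetilde X_1=(C,A)$ and $\widetilde X_2=(C,B)$. Each of $X,Y,Z$ consists of $\Theta$ and the entry shown below.

| | $\Theta=0$ | $\Theta=1$ |
|---|---|---|
| $X$ | $(C,A,B)$ | $(C,\,A_1\oplus A_2,\,B_1\oplus B_2)$ |
| $Z$ | $(M,A,B)$ | $M$ |
| $Y$ | $(C,A_2,B)$ if $C=0$; $(C,A\oplus B)$ if $0<C<k$; $(C,A_1,B)$ if $C=k$ | same as $X$ |

The variables $\widetilde X_1$, $\widetilde X_2$, and $(Y,Z)$ are independent given $X$, as the model requires. A node can safely reveal either of its bits, but revealing both exposes a private parity. This prevents the accumulation of test channels used to prove Theorem 1.

## 5. Proofs of Theorems 1 and 2

We use the following standard inequality. If $O_1,\dots,O_r$ are independent given $(D,E)$, then
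$$I(D;O_1,\dots,O_r|E)\le\textstyle\sum_tI(D;O_t|E). \tag{6}$$

### 5.1. From a Block Encoder to a Test Channel

In this subsection $(A_i,D_i,E_i,Z_i)$, $1\le i\le n$, are arbitrary i.i.d. letters, and $W$ is a single index generated from $A^n$ alone. Put $c=\frac1nI(A^n;W|Z^n)$. We have the following property.

**(∗)** Given $A_i$, the $i$th letter is independent of $W$ and all other letters jointly.

Define
$$T_i^E=(W,Z^{i-1},E_{i+1}^n),\qquad T_i^A=(W,Z^{i-1},A_{i+1}^n).$$
Let $\iota$ be an independent uniform index, let $(A,D,E,Z)$ be the $\iota$th letter, and put $T^E=(\iota,T^E_\iota)$ and $T^A=(\iota,T^A_\iota)$. By (∗), each of these is the output of a channel with input $A$. Also,
$$(T_i^E,D_{i+1}^n)-T_i^A-(A_i,D_i,E_i,Z_i) \tag{7}$$
is a Markov chain.

**Lemma 2.**

*(a) $I(A;T^E|Z)\le I(A;T^A|Z)=c$.*

*(b) $I(A;T^E|E)-I(A;T^E|Z)=\frac1nI(A^n;W|E^n)-c$.*

*(c) $H(D|T^A,E)\le\frac1nH(D^n|W,E^n)+c$.*

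*Proof.* (a) The chain rule, (∗), and the independence of the letters give
$$nc=\textstyle\sum_iI(A_i;W|A_{i+1}^n,Z^n)=\sum_iI(A_i;T_i^A|Z_i).$$
The inequality follows from (7).

(b) This is Csiszár's sum identity [8]. For each $i$,
$$I(W;Z^i,E_{i+1}^n)-I(W;Z^{i-1},E_i^n)=I(T_i^E;Z_i)-I(T_i^E;E_i).$$
By (∗), the right side equals $I(A_i;T_i^E|E_i)-I(A_i;T_i^E|Z_i)$. The left sides sum to $I(W;Z^n)-I(W;E^n)=I(A^n;W|E^n)-nc$.

(c) Let $h_i=H(D_{i+1}^n|W,Z^i,E_{i+1}^n)$, so that $h_0=H(D^n|W,E^n)$ and $h_n=0$. Then
$$\begin{aligned}
h_{i-1}&=H(D_i|D_{i+1}^n,T_i^E,E_i)+H(D_{i+1}^n|T_i^E,E_i)\\
&\ge H(D_i|T_i^A,E_i)+H(D_{i+1}^n|T_i^E,A_i,Z_i)\\
&=H(D_i|T_i^A,E_i)+h_i-I(D_{i+1}^n;A_i|T_i^E,Z_i)\\
&\ge H(D_i|T_i^A,E_i)+h_i-I(A_i;T_i^A|Z_i).
\end{aligned}$$
The first inequality uses (7) for the first term and (∗) for the second. The last inequality uses (7). Sum over $i$ and apply (a). ∎

### 5.2. Invertible Functions

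*Proof of Theorem 1.* Fix a code with error probability at most $\xi\le1/2$ and secrecy leakage at most $s=S^*+\xi$. Then $I(\widetilde X_j^n;W_j|Z^n)\le ns$ for $j=1,2$. Fano's inequality gives $H(\widetilde X^n|W,Y^n)\le n\epsilon$, where $\epsilon\to0$ as $\xi\to0$, uniformly in $n$.

We build $V$ in $m$ rounds, starting from constants. Each round appends to one $V_j$ the output of a new channel from $\widetilde X_j$, with fresh noise. Let $d_r=H(\widetilde X|V,Y)$ after round $r$, so $d_0=R_{\rm SW}$.

In round $r$, put $E=(Y,V)$ for the current $V$. Generate $E^n$ by applying the current channels letter by letter, with noise independent of the encoders. By (6),
$$n(d_{r-1}-\epsilon)\le I(\widetilde X^n;W|E^n)\le I(\widetilde X_1^n;W_1|E^n)+I(\widetilde X_2^n;W_2|E^n).$$
Choose the node $j$ with the larger term. Apply Lemma 2 to $A=\widetilde X_j$ and $W_j$, and append the output of the channel $P_{T^E|A}$ to $V_j$. Let $c_r=I(\widetilde X_j;T^E|Z)$. Part (a) gives $c_r\le s$, and part (b) gives
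$$d_r=d_{r-1}-I(\widetilde X_j;T^E|E)\le\frac{d_{r-1}+\epsilon}2+(s-c_r).$$
Every $s-c_r$ is nonnegative, so
$$d_m\le2^{-m}R_{\rm SW}+\epsilon+\textstyle\sum_{r=1}^m(s-c_r).$$
By (6), $I(\widetilde X;V|Z)\le\sum_rc_r$. Adding the two bounds gives $\Phi(V)\le ms+2^{-m}R_{\rm SW}+\epsilon$. Let $\xi\to0$. ∎

*Proof of Remark 2.* Take a code for the given rates and set $s=R_{\rm s}+\xi$. Before round 1, initialize each $V_j$ with the variable $T^A$ of node $j$. This adds at most $2s$ to the bound on $\Phi$.

Take $U=\widetilde X$. The sum-storage bound [1, (16)] then equals $R_{\rm SW}$, which is at most $R_{{\rm w},1}+R_{{\rm w},2}$. The bound [1, (14)] for node 1 equals
$$I(V_1;\widetilde X_1|V_2,Y)+H(\widetilde X_1|V_1,\widetilde X_2,Y)\le H(\widetilde X_1|V_2,Y).$$
By Lemma 2(c), this is at most $\frac1nH(\widetilde X_1^n|W_2,Y^n)+s\le R_{{\rm w},1}+\xi+\epsilon+s$. Node 2 is symmetric. ∎

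### 5.3. Partially Invertible Functions

*Proof of Theorem 2.* Fix a code as in the proof of Theorem 1. Fano's inequality now gives $H(\widetilde X_1^n|W,Y^n)\le n\epsilon$.

**Recovering $\widetilde X_1$.** Run $m$ rounds with $d_r=H(\widetilde X_1|V,Y)$ and $E=(Y,V)$. The indices $W_1,W_2$ are independent given $(\widetilde X_1^n,E^n)$. By (6), some node $j$ therefore satisfies
$$\tfrac1nH(\widetilde X_1^n|W_j,E^n)\le(d_{r-1}+\epsilon)/2.$$
Append a fresh output of that node's channel $P_{T^A|A}$ to $V_j$. Lemma 2(c) with $D=\widetilde X_1$ gives $d_r\le(d_{r-1}+\epsilon)/2+s$. After $m$ rounds,
$$I(\widetilde X;V|Z)\le ms,\qquad H(\widetilde X_1|V,Y)\le2^{-m}H(\widetilde X_1|Y)+2s+\epsilon. \tag{8}$$

**Recovering $f$.** This step follows the single-node converse [3,4]. Use Section 5.1 with $A=\widetilde X_2$, the index $W_2$, and $E=(\widetilde X_1,Y)$. Put $T=T^E$ and $U'=(T,A^{\iota-1})$. The chain rule and (∗) give $I(A;U'|E)=\frac1nI(A^n;W_2|E^n)$. Lemma 2(b) then yields
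$$I(A;T|Z)+I(A;U'|T,E)\le s. \tag{9}$$

From $(U',E)$ one can resample $E^{\iota-1}$ given $A^{\iota-1}$, run encoder 1, and run the decoder. The resampled experiment has the original joint law. Hence some function $g(U',E)$ equals $f$ with probability at least $1-\xi$.

Call $(u',a)$ *bad* if $g(u',e)\ne f$ at $(a,e)$ for some $e$ with $P_{E|A}(e|a)>0$. A bad pair occurs with probability at most $\xi/p$, where $p$ is the least positive entry of $P_{E|A}$. Append $A$ to $U'$ when the pair is bad, and append a blank otherwise. Now $H(f|U',E)=0$. The appended symbol has entropy $o(1)$ as $\xi\to0$, so (9) holds with $s+o(1)$.

**Combining the steps.** Append $T$ to $V_2$, generating $U'$ with noise independent of the earlier channels. Set $U_1=(\widetilde X_1,V_1)$ and $U_2=(U',V_2)$. This pair is admissible, and
$$I(\widetilde X;U|V,Y)\le H(\widetilde X_1|V,Y)+I(A;U'|T,E).$$
By (3), (6), (8), and (9), $S_{\rm in}\le(m+3)s+2^{-m}H(\widetilde X_1|Y)+o(1)$. Let $\xi\to0$. ∎

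## 6. Proofs of Theorems 3 and 4

### 6.1. Codes with a Common Schedule

For any block length $t$ and deterministic maps $F_j=\phi_j(\widetilde X_j^t)$,
$$S^*\le\tfrac1t\big[H(F|Z^t)+H(\widetilde X^t|F,Y^t)\big]. \tag{10}$$
Indeed, the nodes can send $F_j$ for each of many blocks, followed by Slepian–Wolf indices for a decoder with side information $(F,Y^t)$. The leakage is at most $\frac1nH(W|Z^n)$.

**Lemma 3.** *Let $C$ be a function of $\widetilde X_1$ and also a function of $\widetilde X_2$. Let $J$ be generated from $C$, and let $V_j=(J,\psi_j(J,\widetilde X_j))$ for some maps $\psi_j$. Then the infimum of the right side of (10) is at most $\Phi(V)$.*

*Proof.* Apply the strong functional representation lemma [13] to the i.i.d. pairs $(C^t,J^t)$. It provides a variable $\Omega$, independent of the source, such that $J^t$ is a function of $(C^t,\Omega)$ and
$$H(J^t|\Omega)\le tI(C;J)+\log(tI(C;J)+1)+4 .$$
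Since $I(J^t;Z^t|\Omega)\ge tI(J;Z)$, we get $H(J^t|\Omega,Z^t)\le tI(\widetilde X;J|Z)+O(\log t)$. Moreover, $I(\widetilde X;V|Z)=I(\widetilde X;J|Z)+H(V|J,Z)$. Therefore
$$H(V^t|\Omega,Z^t)+H(\widetilde X^t|V^t,Y^t,\Omega)\le t\Phi(V)+O(\log t).$$
Fix a value of $\Omega$ that does at least as well as the average, and take $F_j=V_j^t$. ∎

### 6.2. Secrecy Leakage

For distributions $\lambda=(\lambda_t)_{t\in\mathbb Z_q}$ on a finite set, define the affinity
$$G(\lambda)=\textstyle\sum_v\prod_t\lambda_t(v)^{1/q}.$$
It is invariant under permutations of $t$ and multiplicative over product channels. By the log-sum inequality, every distribution $\zeta$ satisfies
$$\tfrac1q\textstyle\sum_tD(\zeta\|\lambda_t)\ge-\log G(\lambda). \tag{11}$$

**Lemma 4.** *Let $q=K^K$ for an integer $K\ge2$. Let $T$ be uniform on $\mathbb Z_q$, and let $O$ have law $\lambda_t$ given $T=t$. Then, for $\rho\ge1$,*
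$$-\log G(\lambda)+\frac{\rho}{\log q}H(T|O)\ge\Big(1-\frac1K\Big)\log(\rho\,e\ln2)-H_b(1/K).$$

*Proof.* Fix an output value, and let $p$ be the posterior of $T$. Call $t$ *small* if $p_t\le K/q$. The small indices form a fraction $\theta>1-1/K$ of all indices. Let $x$ be their total posterior mass. Then
$$H(p)\ge x\log(q/K)=(1-1/K)\,x\log q.$$
Apply the inequality of arithmetic and geometric means separately to the small indices and to the others. This gives
$$q\prod_tp_t^{1/q}\le2^{H_b(\theta)}x^\theta(1-x)^{1-\theta}\le2^{H_b(1/K)}x^{1-1/K}.$$
The left side averages over the output to $G(\lambda)$. Let $\bar x$ be the average of $x$. By Jensen's inequality, $G(\lambda)\le2^{H_b(1/K)}\bar x^{1-1/K}$. The quantity in the lemma is therefore at least
$$(1-1/K)(-\log\bar x+\rho\bar x)-H_b(1/K).$$
Finally, $\min_{x>0}(-\log x+\rho x)=\log(\rho\,e\ln2)$. ∎

*Proof of Theorem 3.* Use the source of Section 4.1 with $q=K^K$.

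**Block code.** Let $J=C$ if $C\ne0$, and let $J$ be uniform on $\{1,2\}$ if $C=0$. Put $V_1=(J,A_{3-J})$ and $V_2=(J,B_J)$. Then $(V,Y)$ determines $X$. The revealed symbols are never the replaced ones, so $V$ is a function of $(J,Z)$. Also $Z$ is independent of $(C,J)$. Lemma 3 gives
$$S^*\le\Phi(V)=I(C;J)=\delta=R_{\rm SW}/\rho.$$

**Independent test channels.** Fix $K$, and take a sequence $\delta\to0$ along which $S_{\rm in}/\delta$ tends to its lower limit $\Psi$. By Lemma 1(a), we may pass to a subsequence along which optimal test channels converge. Denote the limits by $\mu_a^c=P_{V_1|C=c,A=a}$ and $\nu_b^c=P_{V_2|C=c,B=b}$.

We have $I(\widetilde X;V|Z)=\mathbb E\,D(P_{V|X}\|P_{V|Z})$. Discard the terms with $C=0$. Since $P(C=0|Z)=1-\delta$, the law $P_{V|Z=(a',b')}$ tends to $\mu^0_{a'}\otimes\nu^0_{b'}$. For the second term of $\Phi$,
$$H(\widetilde X|V,Y)\ge\gamma(1-\delta)\sum_{j=1}^2H(A_j|V,A+B,A_{3-j},C=0).$$
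Relative entropy is lower semicontinuous, so the limiting channels satisfy
$$\begin{aligned}
\Psi\ge{}&\frac12\sum_{c=1}^2\mathbb E\big[D(\mu_A^c\|\mu^0_{A'})+D(\nu_B^c\|\nu^0_{B'})\,\big|\,C=c\big]\\
&+\frac{\rho}{2\log q}\sum_{j=1}^2H(A_j|V,A+B,A_{3-j},C=0).
\end{aligned}$$

Let $G_j^\mu$ be the affinity of the laws $\mu_a^0$ as $a_j$ varies with $a_{3-j}=A_{3-j}$ fixed. Define $G_j^\nu$ in the same way from $\nu^0$ and $B_{3-j}$. The symbol $A_j'$ is fresh when $C=j$, and $B_j'$ is fresh when $C=3-j$. By (11), the first line above is at least
$$\tfrac12\textstyle\sum_j\mathbb E[-\log(G_j^\mu G_j^\nu)].$$
Given $C=0$ and $(A+B,A_{3-j})$, the symbol $A_j$ is uniform and in bijection with $B_j$. The channel from $A_j$ to $V$ is thus a product channel with affinity $G_j^\mu G_j^\nu$. Applying Lemma 4 for each $j$ and each conditioning value gives
$$\Psi\ge(1-1/K)\log(\rho\,e\ln2)-H_b(1/K).$$
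Choose $K$ large and then $\delta$ small. We obtain $S_{\rm in}\ge(\log(\rho\,e\ln2)-\eta/2)R_{\rm SW}/\rho$.

**Removing the common component.** Carry out the construction with a parameter slightly larger than $\rho$. Both inequalities of the theorem then hold strictly, and the first is certified by (10) for one fixed choice of $t,\phi_1,\phi_2$.

Now let each measurement channel $P_{\widetilde X_j|X}$ output a uniform symbol with a small probability. This makes $P_{\widetilde X_1\widetilde X_2}$ strictly positive. The quantities $R_{\rm SW}$ and $S_{\rm in}$, and the right side of (10), are continuous in the source law. Both inequalities therefore persist. ∎

### 6.3. Privacy Leakage

*Proof of Theorem 4.* Use the source of Section 4.2. Each value of $Y$ leaves at most four possibilities for $\widetilde X$, so $R_{\rm SW}\le2$. By Lemmas 1 and 3, it suffices to study the right side of (2).

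**Block code.** Let $J\in\{1,2\}$ have $P(J=1|C=c)=\cos^2(\pi c/2k)$. Put $V_1=(J,A_J)$ and $V_2=(J,B_{3-J})$. Then $(V,Y)$ determines $X$, so the last term of (2) vanishes.

If $\Theta=0$, the revealed bits are functions of $(J,Z)$. If $\Theta=1$, they are independent of $(J,X,Z)$. Hence $L^*\le I(C;J|M)$.

Given $M=l$, the variable $C$ is uniform on two values. The inequality $H_b(p)\ge4p(1-p)$ and Jensen's inequality give
$$H(C|J,M=l)\ge\Big(\sum_j\sqrt{P_{J|C}(j|l-1)P_{J|C}(j|l)}\Big)^2=\cos^2\frac{\pi}{2k}.$$
Thus $L^*\le\sin^2(\pi/2k)\le\pi^2/(4k^2)$.

**Independent test channels.** Fix any two test channels and write $\mu_{c,a}=P_{V_1|C=c,A=a}$. Let $e_j$ be the $j$th unit vector. With $A$ uniform, define
$$\alpha_j(c)=\mathbb E\,\mathrm{TV}(\mu_{c,A},\mu_{c,A\oplus e_j}),\qquad\tau_l=\mathbb E\,\mathrm{TV}(\mu_{l-1,A},\mu_{l,A}).$$
Let $\sigma(c)$ be the total variation distance between the laws of $V_1$ given $C=c$ and the two values of $A_1\oplus A_2$. Define $\beta_j(c)$ and $\sigma'(c)$ for node 2 as $\alpha_j(c)$ and $\sigma(c)$ are defined for node 1. We need three facts.

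First, the triangle inequality gives
$$|\alpha_1(l)-\alpha_1(l-1)|\le2\tau_l. \tag{12}$$

Second, for each $c$,
$$\alpha_1+\alpha_2\le1+\sigma,\qquad\beta_1+\beta_2\le1+\sigma'. \tag{13}$$
To see this, expand
$$\mu_{c,a}(v)=w_0+(-1)^{a_1}w_1+(-1)^{a_2}w_2+(-1)^{a_1+a_2}w_3,$$
where the $w_i$ depend on $v$. Then $\sum_vw_0=1$, $\sigma=\sum_v|w_3|$, and $\alpha_j=\sum_v\max\{|w_j|,|w_3|\}$. Nonnegativity of $\mu_{c,a}$ gives $|w_i|\le w_0$ and $|w_1|+|w_2|\le w_0+|w_3|$. These imply
$$\max\{|w_1|,|w_3|\}+\max\{|w_2|,|w_3|\}\le w_0+|w_3|.$$
Summing over $v$ proves the first part of (13), and node 2 is symmetric.

Third, let $r(c)=H(A,B|V,Y,C=c,\Theta=0)$. Then
$$\begin{gathered}
r(0)\ge1-\alpha_1(0),\qquad r(k)\ge1-\alpha_2(k),\\
r(c)\ge\textstyle\sum_{j=1}^2(1-\alpha_j(c))(1-\beta_j(c))\quad(0<c<k).
\end{gathered} \tag{14}$$
Indeed, $H_b(p)\ge2\min\{p,1-p\}$. So a uniform bit with output laws $P_0,P_1$ has equivocation at least $\sum_v\min\{P_0(v),P_1(v)\}=1-\mathrm{TV}(P_0,P_1)$. This proves the two endpoint bounds.

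For a product channel, this overlap is at least the product of the two overlaps. Apply this to each term of $r(c)\ge\sum_jH(A_j|V,A\oplus B,A_{3-j},C=c)$. Averaging over the independent bits $A_{3-j}$ and $B_{3-j}$ gives the last bound in (14).

We now bound (2). By Pinsker's inequality, a uniform bit whose output laws are at distance $\tau$ has mutual information at least $\tau^2/2$ with the output. With Jensen's inequality, this gives
$$I(X;V|Z,\Theta=0)\ge I(C;V_1|M,A)\ge\frac1{2k}\sum_l\tau_l^2 .$$
Conditioning on $C$ and keeping only the two parities gives
$$I(X;V|Z,\Theta=1)\ge\sum_cP_C(c)\,\frac{\sigma(c)^2+\sigma'(c)^2}2 .$$
Also $I(\widetilde X;X|V,Y)=\frac12\sum_cP_C(c)r(c)$ and $P_C(c)\ge1/(2k)$. The right side of (2) is therefore at least $\Sigma/(4k)$, where
$$\Sigma=\sum_{l=1}^k\tau_l^2+\sum_{c=0}^k\Big(r(c)+\frac{\sigma(c)^2+\sigma'(c)^2}2\Big).$$

Suppose that $\Sigma<1/128$. Then every $\tau_l$, $\sigma(c)$, and $\sigma'(c)$ is below $1/8$. For $0<c<k$, (13) and (14) give $r(c)\ge\frac78(1-\max_j\alpha_j(c))$, so $\max_j\alpha_j(c)>3/4$. By (14), also $\alpha_1(0)>3/4$ and $\alpha_2(k)>3/4$.

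Since $\alpha_1+\alpha_2<9/8$, every $c$ has either $\alpha_1(c)>3/4$ or $\alpha_1(c)<3/8$. The first case holds at $c=0$ and the second at $c=k$. Some step therefore changes $\alpha_1$ by more than $3/8$, which contradicts (12). Hence $\Sigma\ge1/128$ and $L_{\rm in}\ge1/(512k)$. ∎

## 7. Conclusion

For invertible functions and unconstrained storage, block codes can improve the secrecy leakage of the inner bound in [1] by a factor logarithmic in $R_{\rm SW}/S^*$, and by no more. Each of the linear inequalities (4) that express this limit is best possible. A logarithmic limit also holds for partially invertible functions. It fails for the privacy leakage about the remote source, even though the two leakages of an invertible function differ only by the constant $H(\widetilde X|X)$.

We have not determined the rate region itself, nor whether the quadratic gap of Theorem 4 is the largest possible for the privacy leakage.
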